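# Persistence of the Cosine Process: Exact Logarithmic Asymptotics for Gaussian, Stable, Tempered Stable and Poisson Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cosine process is the Generalized Ornstein-Uhlenbeck type process with memory kernel $\cos(at)$. We start it from a fixed positive value and study the probability that it stays positive on $[0,T]$. As $T\to\infty$, minus the logarithm of this probability is asymptotic to $\alpha a^2T^2/(2\log T)$ for symmetric $\alpha$-stable noise with $0<\alpha<2$, and to $a^2T^2(\log T)/4$ for Poisson noise. For Brownian noise it is asymptotic to $2\omega^{3/2}a^2T^2/(3\pi)$, where $-\omega$ is the first zero of the Airy function. The stable result is one case of an explicit formula valid for every symmetric stable noise with a monotone tempering. For exponential tempering or truncation, the formula gives $\alpha a^2T^2/(2\log\log T)$.

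## 1 Introduction

This paper concerns the length of time for which the Cosine process can keep its sign. That process is the main example among the Generalized Ornstein-Uhlenbeck type processes of Stein, Lopes and Medino [12]. They simulate it under Brownian, symmetric stable and Poisson noise, and fit it to data.

**Definition 1.1.** *The Cosine Process and its Persistence Time*

Let $a>0$ and $v_0>0$ be constants, and let $L$ be a Lévy process. Put
$$V(t)=v_0\cos(at)+\int_0^t\cos(a(t-s))\,dL(s),\qquad \tau=\inf\{t\ge0:V(t)\le0\}.$$
We call $\mathbb P(\tau>T)$ the *persistence probability* of $V$.

Without noise, $\tau=\pi/(2a)$. We ask how unlikely it is that the noise suppresses the oscillation for a long time. The discrete model suggests an exponential answer.

**Example 1.1.** *The Autoregressive Recursion*

Estimation in [12] rests on the recursion $V_{k+1}=2\cos(ah)V_k-V_{k-1}+\varepsilon_k$ with independent errors. Take standard Gaussian errors, zero initial values and $ah\notin2\pi\mathbb Z$. By Dembo, Ding and Yan [3, Theorem 1.1(b)], the probability of $n$ nonnegative values lies between two exponentials in $n$.

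In continuous time the decay is much faster, and its order depends on the noise. We prove the following, where $-\omega=-2.3381\ldots$ is the largest zero of the Airy function $\mathrm{Ai}$ and $0<\alpha<2$.

| Noise | $-\log\mathbb P(\tau>T)$ is asymptotic to |
|---|---|
| Poisson | $\frac14\,a^2T^2\log T$ |
| Brownian | $\frac{2\omega^{3/2}}{3\pi}\,a^2T^2$ |
| symmetric $\alpha$-stable, exponentially tempered or truncated | $\frac\alpha2\,a^2T^2/\log\log T$ |
| symmetric $\alpha$-stable | $\frac\alpha2\,a^2T^2/\log T$ |

Persistence problems are surveyed in [2]. The closest earlier work known to us is that of Feldheim, Feldheim and Nitzan [5], who found super-exponential decay for stationary Gaussian processes whose spectral density vanishes at the origin. For the velocity of a damped Brownian oscillator, a stationary relative of $V$, their Corollary 5 gives the upper bound $\exp(-cT^{3/2}\log T)$. Zeros and first passages of the *position* of a noisy oscillator are studied in [1, 4, 10]. We know of no earlier result that gives the order of $\log\mathbb P(\tau>T)$ for any noise in the table.

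All proofs are written for $a=1$. This loses nothing, because $V(\cdot/a)$ is the Cosine process of frequency $1$ driven by $L(\cdot/a)$. Put $X(t)=\int_0^tV(s)\,ds$ and $Z=X+iV$. Then
$$dX=V\,dt,\qquad dV=-X\,dt+dL,\qquad Z(t)=e^{-it}\Big(Z(0)+i\int_0^te^{is}\,dL(s)\Big).\tag{1.1}$$
Before time $\tau$, the restoring force $X$ increases. Our upper bounds use $X$ as a clock, and our lower bounds construct noise paths that resist this growing force.

Section 2 contains a general exponential estimate and the Brownian result, Theorem 2.1. In Section 3, Theorem 3.1 gives the main formula, for tempered stable noise, and Theorem 3.2 treats Poisson noise. Section 4 evaluates the formula in examples and describes the stable process conditioned to persist. Section 5 gives conclusions.

## 2 The Cosine Process Driven by Gaussian Noise

We begin with an estimate that holds for any Lévy noise. Let $\mathcal L$ be the generator of $L$, and let $\mathbb E_{x,v}$ refer to the strong Markov process (1.1) started at $(x,v)$. For $\theta>0$ and $0\le x<x'\le\infty$, define
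$$\sigma(x')=\tau\wedge\inf\{t:X(t)\ge x'\},\qquad M_\theta(x,x')=\sup_{v>0}\mathbb E_{x,v}\,e^{\theta\sigma(x')}.$$
Since $X$ is continuous, the strong Markov property and Markov's inequality give
$$M_\theta(x,x'')\le M_\theta(x,x')M_\theta(x',x''),\qquad \mathbb P(\tau>T)\le e^{-\theta T}M_\theta(0,\infty).\tag{2.1}$$

**Lemma 2.1.** *(i) Let $p\ge0$ and $x'<\infty$. Let $f\in C^2(\mathbb R)$ satisfy $\inf f>0$, with $f,f',f''$ bounded. Suppose that*
$$\mathcal Lf(v)-\xi f'(v)+(\theta-pv)f(v)\le0\qquad\text{for all }v>0,\ \xi\in[x,x'].$$
*Then $M_\theta(x,x')\le e^{p(x'-x)}\sup f/\inf f$.*

*(ii) Let $Y=\int_0^{\pi/2}\sin s\,dL(s)$. If $\mathbb P(Y>x)\le\frac12e^{-\pi\theta/2}$, then $M_\theta(x,\infty)\le2e^{\pi\theta/2}$.*

**Proof:** (i) By Itô's formula, $e^{\theta t-p(X(t)-x)}f(V(t))$, stopped at $\sigma(x')$, is a positive local supermartingale. Up to that time $X\le x'$. Take expectations and let $t\to\infty$.

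(ii) By (1.1), $V(t+\pi/2)=-X(t)+Y_t$, where $Y_t$ has the law of $Y$ and is independent of the past at time $t$. Before $\tau$ we have $X\ge x$. Hence $\mathbb P_{x,v}(\tau>k\pi/2)\le2^{-k}e^{-k\pi\theta/2}$. Multiply by $e^{(k+1)\pi\theta/2}$ and sum over $k\ge0$. $\square$

**Theorem 2.1.** *If $L$ is a Brownian motion with zero drift and positive variance, then*
$$\log\mathbb P(\tau>T)\sim-\kappa\,a^2T^2,\qquad \kappa=\frac{2\omega^{3/2}}{3\pi}=0.7586\ldots$$

**Proof:** After dividing $V$ by a constant, we may assume that $L$ is standard. Let $\psi(u)$ be the positive multiple of $\mathrm{Ai}(u-\omega)$ with $\int_0^\infty\psi^2=1$. It vanishes at $0$, is positive on $(0,\infty)$, and satisfies $\psi''=(u-\omega)\psi$. It decays faster than any exponential, as do its derivatives.

*Upper bound.* Put $p(\xi)=\frac12\big((2-\xi^2)_+/\omega\big)^{3/2}$, so that
$$\int_0^2p(\xi)\,d\xi=\frac{3\pi}{8\omega^{3/2}}=\frac1{4\kappa}.$$
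Fix $\varepsilon>0$ and $\xi_0\in[0,2]$. Let $p_0=p(\xi_0)+\varepsilon$ and $k=(2p_0)^{1/3}$, and write
$$\mathcal H_\xi F=\tfrac12F''-\xi F'+(1-p_0u)F.$$
The function $F_0(u)=e^{\xi_0u}\psi(ku)$ satisfies $\mathcal H_{\xi_0}F_0=-cF_0$, where $c=\frac12(\xi_0^2+\omega k^2)-1>0$. Put $F(u)=F_0(u+\delta)+c'$ with $\delta=c/(2p_0)$. Then
$$\mathcal H_{\xi_0}F(u)=-\tfrac c2F_0(u+\delta)+c'(1-p_0u).$$
For small $c'>0$ this is at most $-c'$ on $[0,\infty)$, as one sees by treating $u\le2/p_0$ and $u>2/p_0$ separately. Since $F'$ is bounded there, $\mathcal H_\xi F\le0$ on $[0,\infty)$ for all $\xi$ in a neighbourhood of $\xi_0$. We shrink this neighbourhood so that $p_0\le p(\xi)+2\varepsilon$ on it.

Apply Lemma 2.1(i) with $p=p_0\theta^{3/2}$ and $f(v)=F(\sqrt\theta\,v)$ for $v\ge0$. The extension of $f$ to $v<0$ plays no role. For any interval $[\xi,\xi']$ in the neighbourhood, we get
$$\log M_\theta(\xi\sqrt\theta,\xi'\sqrt\theta)\le p_0(\xi'-\xi)\theta^2+O(1).$$
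By compactness, finitely many such intervals partition $[0,2]$. Also $Y$ is centred Gaussian with variance $\pi/4$, so $\mathbb P(Y>2\sqrt\theta)\le\frac12e^{-8\theta/\pi}$ and Lemma 2.1(ii) applies at $x=2\sqrt\theta$. Letting $\varepsilon\to0$, we obtain
$$\log M_\theta(0,\infty)\le(1+o(1))\,\theta^2/(4\kappa).$$
Now take $\theta=2\kappa T$ in (2.1).

*Lower bound.* Let $U$ be the stationary solution of $dU=b(U)\,ds+dW$, where $b=\psi'/\psi$ and $W$ is a Brownian motion. This is the diffusion of Ferrari and Spohn [6]. It stays in $(0,\infty)$ and is ergodic, with invariant density $\psi^2$.

Put $m=\mathbb EU(0)$. Integrating $\psi''=(u-\omega)\psi$ against $\psi$ and against $u\psi'$ gives $\int\psi'^2=\omega-m=2m-\omega$. Therefore
$$m=2\omega/3,\qquad\mathbb E\,b(U(0))^2=\omega/3,\qquad\mathbb E\,b(U(0))=0.\tag{2.2}$$

Take $\xi\in C^2[0,1]$ with $\xi(0)=0$ and $\xi'>0$. For $0\le t\le T$, put
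$$k(t)=\frac{m\sqrt T}{\xi'(t/T)},\qquad\tilde U(t)=U\Big(\int_0^tk^2\Big),\qquad\tilde V(t)=\frac{\tilde U(t)}{k(t)}+\Big(v_0-\frac{U(0)}{k(0)}\Big)(1-t)_+ .$$
Then $\tilde V(0)=v_0$. Moreover $\tilde V>0$ on $[0,T]$ whenever $U(0)\le v_0k(0)$, an event whose probability tends to $1$. We have $d\tilde V=d\tilde B+\beta\,dt$, where $\tilde B$ is a Brownian motion and
$$\beta=k\,b(\tilde U)-k'k^{-2}\tilde U-\big(v_0-U(0)/k(0)\big)\mathbf 1_{\{t<1\}}.$$
With $\tilde X(t)=\int_0^t\tilde V$, the pair $(\tilde X,\tilde V)$ solves (1.1) for the noise $\tilde B+\int_0^\cdot(\beta+\tilde X)\,dt$.

We use Föllmer's entropy bound [9, Proposition 1]: the law of a Brownian motion plus an adapted drift $\int u\,dt$ has relative entropy at most $\frac12\mathbb E\int u^2dt$ with respect to Wiener measure. Combined with the inequality $Q(E)\log(1/P(E))\le H(Q|P)+\log2$, it yields
$$-\log\mathbb P(\tau>T)\le(1+o(1))\Big(\frac12\,\mathbb E\int_0^T(\beta+\tilde X)^2dt+\log2\Big).$$
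In $L^2(\Omega\times[0,1])$, as functions of $y$, we have
$$\frac{\beta(Ty)}{\sqrt T}=\frac{m\,b(\tilde U(Ty))}{\xi'(y)}+o(1),\qquad\frac{\tilde X(Ty)}{\sqrt T}=\int_0^y\frac{\tilde U(Tz)}m\,\xi'(z)\,dz+o(1)=\xi(y)+o(1).$$
The last equality is the mean ergodic theorem. By (2.2),
$$\limsup_{T\to\infty}\frac{-\log\mathbb P(\tau>T)}{T^2}\le\int_0^1\Big(\frac{2\omega^3}{27\,\xi'^2}+\frac{\xi^2}2\Big)dy.\tag{2.3}$$
(The number $2\omega^3/27$ is the classical lower-tail constant of the Brownian excursion area; see [8].)

Let $\xi$ be $R$ times the quantile function of a positive $C^1$ density $h$ on $[0,1]$. The integral in (2.3) becomes
$$\frac{2\omega^3}{27R^2}\int_0^1h^3\,du+\frac{R^2}2\int_0^1u^2h\,du.$$
As $h$ tends uniformly to $\frac4\pi\sqrt{1-u^2}$, this tends to $8\omega^3/(9\pi^2R^2)+R^2/8$. Its minimum over $R>0$ is $\kappa$. $\square$

## 3 The Cosine Process Driven by Non-Gaussian Noise

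Let $0<\alpha<2$. We call $L$ a *symmetric tempered $\alpha$-stable noise* if it is symmetric, has no Gaussian part, and its Lévy measure $\nu$ satisfies
$$\bar\nu(r):=\nu((r,\infty))=r^{-\alpha}q(r),\qquad q\text{ nonincreasing},\quad 0<q(0+)<\infty.\tag{3.1}$$
The function $q$ may be constant, and it may vanish for large $r$. The class includes the symmetric tempered stable processes of Rosiński [11].

For $\theta>1$, define
$$G_\theta(r)=\log\frac\theta{\bar\nu(r)}\in(-\infty,\infty],\qquad I(\theta)=\int_{\{1\le G_\theta\le\theta\}}\frac{dr}{r\,G_\theta(r)}.\tag{3.2}$$
When it is large, $G_\theta(r)$ is the logarithmic cost of a jump exceeding $r$ within time $1/\theta$. Fix $r_*>0$ with $q(r_*)>0$.

**Lemma 3.1.** *Assume (3.1).*

*(i) For $b<c$, the set $\{b\le G_\theta\le c\}$ has measure at most $(c-b)/\alpha$ under $dr/r$. In particular, $I(\theta)\le\alpha^{-1}\log\theta$.*

*(ii) $|I(\theta)-I(\theta')|\le3\alpha^{-1}|\log(\theta/\theta')|$.*

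*(iii) The range $r\le r_*$ contributes $\alpha^{-1}\log\log\theta+O(1)$ to $I(\theta)$. In particular, $I(\theta)\to\infty$.*

*(iv) Every symmetric Lévy process $L'$ with no Gaussian part and Lévy measure at most $\nu$ satisfies $\mathbb P(\sup_{s\le t}|L'(s)|>u)\le Ctu^{-\alpha}$, where $C$ depends only on $\nu$.*

**Proof:** (i) This holds because $G_\theta(e^y)-\alpha y$ is nondecreasing in $y$.

(ii) By (i), the image of $dr/r$ under $-\log\bar\nu$ has a density $\mu\le1/\alpha$ on $\mathbb R$. Thus $I(\theta)=\int k_\theta(u+\log\theta)\mu(u)\,du$, where $k_\theta(u)=u^{-1}\mathbf 1_{[1,\theta]}(u)$. The function $k_\theta$ has total variation $2$, so a shift by $s$ changes it by at most $2|s|$ in $L^1$. Also $\|k_\theta-k_{\theta'}\|_1=|\log(\theta/\theta')|$.

(iii) For $r\le r_*$ we have $G_\theta(r)=\log(\theta r^\alpha)+O(1)$. Integrate.

(iv) A jump of modulus greater than $u$ occurs with probability at most $2t\bar\nu(u)$. Apply Kolmogorov's inequality to the other jumps, using
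$$\int_0^uz^2\nu(dz)\le\int_0^u2z\bar\nu(z)\,dz\le Cu^{2-\alpha}.\tag{3.3}$$
$\square$

**Theorem 3.1.** *If $L$ is a symmetric tempered $\alpha$-stable noise in the sense of (3.1), then*
$$\log\mathbb P(\tau>T)\sim-\frac{a^2T^2}{2\,I(T)}.$$

**Proof:** The reduction to $a=1$ replaces $(\nu,T)$ by $(\nu/a,aT)$. By Lemma 3.1, this changes $I$ by $O(1)$. The same lemma shows that if $\theta$ is a constant multiple of $T/I(T)$, then $\theta\to\infty$ and $I(\theta)\sim I(T)$.

Fix a small $\varepsilon>0$ and a large constant $A=A(\varepsilon)$, and put $r_0=A\theta^{-1/\alpha}$. Throughout, $\theta$ is large. The constants in $O(\varepsilon)$ are absolute, while other implied constants may depend on $\varepsilon$. Steps 1 and 2 prove the upper bound, and Steps 3 to 5 prove the lower bound.

*Step 1: small values of $X$.* Put $\theta_1=(1+\varepsilon)\theta$. We claim that
$$\log M_\theta(0,\theta_1r_0)=O(\theta^2).\tag{3.4}$$
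Let $D(f)$ be the distance in $L^1[0,1]$ from $f$ to the closed set of $2A$-Lipschitz functions. For $s\in[0,1]$, put
$$L_k(s)=\theta^{1/\alpha}\big(L((k+s)/\theta)-L(k/\theta)\big),\qquad V_k(s)=\theta^{1/\alpha}V((k+s)/\theta).$$
Suppose that $\sigma(\theta_1r_0)>n/\theta$. For $k<n$, the function $V_k$ is positive, and $L_k-V_k$ has derivative $\theta^{1/\alpha-1}X\in[0,2A]$. Hence
$$\sum_{k<n}D(L_k)\le\sum_{k<n}\int_0^1V_k\,ds=\theta^{1+1/\alpha}X(n/\theta)\le2A\theta^2.$$

The $L_k$ are independent and identically distributed. By (3.1) and (3.3), their characteristic exponent converges to that of a nonzero symmetric $\alpha$-stable process $S$. They therefore converge in law to $S$ in the Skorokhod topology [7, Corollary VII.3.6]. The functional $D$ is continuous, and $D(S)>0$ almost surely because $S$ has jumps. So there is a constant $p$ with $\mathbb Ee^{-pD(L_0)}\le e^{-2}$ for all large $\theta$. Uniformly in the initial velocity,
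$$\mathbb P(\sigma(\theta_1r_0)>n/\theta)\le e^{2Ap\theta^2-2n}.$$
Multiplying by $e^{n+1}$ and summing proves (3.4).

*Step 2: the remaining values of $X$.* Let $r\ge r_0$, $x=\theta_1r$ and $\Gamma=\min(G_\theta(r),\theta)/(1+\varepsilon)$. Since $G_\theta(r)\ge\log(A^\alpha/q(0+))$, we may assume that $\Gamma\ge1$. Choose a smooth $\chi$ with
$$0\le\chi\le1,\qquad|\chi'|\le1,\qquad\int_{\mathbb R}\chi\le\Gamma+3,\qquad\chi(u)\ge1-\frac u{2\Gamma}\quad(u\ge0).$$
For instance, take the trapezoid that equals $1$ on $[-1,1]$ and has support $[-2,1+2\Gamma]$, and convolve it with a smooth probability density on $[-1,1]$.

Put $f(v)=\exp\int_{-\infty}^{v/r}\chi$ and $p=\theta_1^2/(2\Gamma x)$. For $\xi\ge x$ and $v>0$,
$$\xi f'(v)/f(v)\ge\theta_1\chi(v/r)\ge\theta_1-pv.$$
We also have $|f''|\le2r^{-2}f$, and $f(v+s)\le ef(v)$ for $|s|\le r$. Split the integral
$$\mathcal Lf(v)=\int_0^\infty\big(f(v+z)+f(v-z)-2f(v)\big)\,\nu(dz)$$
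at $z=r$. Using (3.3) and the monotonicity of $f$, we obtain, for $A$ large enough,
$$\frac{\mathcal Lf}f\le Cr^{-\alpha}+e^{\Gamma+3}\bar\nu(r)\le\theta\Big(CA^{-\alpha}+e^{3-\varepsilon G_\theta(r)/(1+\varepsilon)}\Big)\le\varepsilon\theta.$$
Thus Lemma 2.1(i) applies, and
$$\log M_\theta(x,(1+\varepsilon)x)\le\frac{\varepsilon(1+\varepsilon)^3\theta^2}{2\min(G_\theta(r),\theta)}+\theta+3.\tag{3.5}$$

Sum (3.5) over $r_j=(1+\varepsilon)^jr_0$ until $\theta_1r_j$ exceeds $e^{2\theta/\alpha}$. There are $O(\theta)$ terms. The additive errors, the term $j=0$, and the terms with $G_\theta(r_j)>\theta$ contribute $O(\theta^2)$ in total. For every other $j$,
$$\frac\varepsilon{G_\theta(r_j)}\le(1+\varepsilon)\int_{r_{j-1}}^{r_j}\frac{dr}{rG_\theta(r)}.$$
Finally, integration by parts gives $|Y|\le2\sup_{s\le\pi/2}|L(s)|$. By Lemma 3.1(iv), $\mathbb P(Y>e^{2\theta/\alpha})\le Ce^{-2\theta}$, so Lemma 2.1(ii) covers all higher levels. Together with (3.4), this gives
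$$\log M_\theta(0,\infty)\le\tfrac12(1+\varepsilon)^4\theta^2I(\theta)+O(\theta^2).$$
Taking $\theta=T/I(T)$ in (2.1) and letting $\varepsilon\to0$ proves the upper bound.

*Step 3: reaching a suitable state.* Put $x_0=\theta r_0$. We show that, with probability at least $\exp(-O(\theta\log\theta))$,
$$\tau>1\qquad\text{and}\qquad x_0\le V(1)\le X(1)\le2x_0.\tag{3.6}$$
Set $w=2x_0$, $\eta=\min(v_0,x_0,r_*)/100$ and $n=\lceil2(w+v_0)/r_*\rceil$. Then $n=O(\theta)$ and $\eta^{-\alpha}=O(\theta)$.

By (3.1), $\nu$ dominates a positive multiple of Lebesgue measure on $[-r_*,r_*]$. Write $L=L^{(1)}+L^{(2)}$, where $L^{(1)}$ is the corresponding compound Poisson process and $L^{(2)}$ is independent of it and symmetric. We impose two conditions on $[0,1]$.

First, $L^{(1)}$ has exactly $n$ jumps, all before time $\eta/(w+v_0)$, and each within $\eta/n$ of $(w-v_0)/n$. This has probability at least $\exp(-O(\theta\log\theta))$.

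Second, $|L^{(2)}|\le\eta$. To estimate its probability, use Lemma 3.1(iv) to cut $[0,1]$ into $O(\theta)$ intervals, on each of which the increments stay within $\eta/2$ with probability at least $1/2$. On each interval, require also that the total increment have sign opposite to the current value. By symmetry, the resulting event has probability at least $4^{-O(\theta)}$, and it implies $|L^{(2)}|\le\eta$.

Under both conditions, (1.1) gives
$$|Z(t)-ie^{-it}(v_0+L^{(1)}(t))|\le3\eta\quad\text{and}\quad v_0+L^{(1)}(t)\ge99\eta\qquad(t\le1).$$
Hence $V>0$ on $[0,1]$, and $|Z(1)-2x_0(\sin1+i\cos1)|\le4\eta$. This proves (3.6).

*Step 4: choosing the jump sizes.* Fix a large constant $K=K(\varepsilon)\ge3/\varepsilon$. Define
$$g(r)=\min\{u\in[K,\theta/K]:G_\theta(2ur)\le u\},\qquad\min\emptyset=\infty.$$
Since $G_\theta$ is nondecreasing, the minimum is attained when the set is nonempty, and $g$ is nondecreasing. We claim that
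$$\int_{8r_0}^\infty\frac{dr}{r\,g(r)}\ge I(\theta)-O(1).\tag{3.7}$$

Let $R(u)=\sup\{r:G_\theta(r)\le u\}$ and $\Phi(u)=\log(R(u)/R(1))$. The ratio $R(1)/r_0$ is bounded above and below, and $0\le\Phi(u)\le u/\alpha$ for $u\ge1$ by Lemma 3.1(i). Integration by parts gives
$$I(\theta)=\int_1^\theta\frac{d\Phi(u)}u=\int_K^{\theta/K}\frac{\Phi(u)}{u^2}\,du+O(1).$$
For $u\in[K,\theta/K]$, we have $g(r)\le u$ whenever $r<R(u)/(2u)$. So the set $\{r\ge8r_0:g(r)\le u\}$ has $dr/r$-measure at least $\Phi(u)-\log u-O(1)$. Since $1/g(r)\ge\int_K^{\theta/K}\mathbf 1_{\{g(r)\le u\}}u^{-2}du$, Fubini's theorem proves (3.7).

*Step 5: keeping the process positive.* Divide the time after $1$ into slots of length $1/\theta$. Write the state at the start of a slot as $(X,V)=(\theta r,v)$. Call it *admissible* if $r\ge r_0$ and $2r\le v\le\theta r$. The states in (3.6) are admissible. From an admissible state, we prescribe the noise as follows.

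- If $v\ge4r$, the slot is *quiet*: the increments of $L$ from the start of the slot stay within $\varepsilon r$.
- If $v<4r$ and $g=g(r)<\infty$, the slot is a *kick*: the same bound holds after removing one jump, whose size lies in $J=(2gr,2(1+\varepsilon)gr]$.
- If $v<4r$ and $g(r)=\infty$, the construction stops.

For $A$ large, Lemma 3.1(iv) shows that a quiet prescription is met with conditional probability at least $e^{-\varepsilon}$. For a kick, (3.1) and the definition of $g$ give
$$\big(1-(1+\varepsilon)^{-\alpha}\big)e^{-g}\le\nu(J)/\theta\le q(0+)A^{-\alpha}\le1.$$
Separate the jumps with modulus in $J$ from the rest of $L$, and apply Lemma 3.1(iv) to the rest. For $K$ large, a kick prescription is then met with conditional probability at least $e^{-(1+\varepsilon)g}$. We call $\varepsilon$ and $(1+\varepsilon)g$ the *prices* of the two kinds of slot.

Suppose that the prescription is met. By (1.1), $|Z|\le2\theta r$ throughout the slot, so $X$ changes by at most $2r$. At time $t\le1/\theta$ into the slot, it follows that
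$$|V-(v+z(t)-\theta rt)|\le2\varepsilon r,\tag{3.8}$$
where $z(t)$ is the prescribed jump if it has already occurred, and $0$ otherwise. Consequently $V$ stays positive, $r$ increases, and the next state is admissible. A quiet slot lowers $V$ by an amount between $(1-2\varepsilon)r$ and $(1+2\varepsilon)r$, and $V\le(1+\varepsilon)v$ during it. In particular, the first kick is due after at most $2\theta$ slots, and at that time $r\le8r_0$.

A *cycle* consists of a kick and the quiet slots that follow it. Let $r$ and $g$ be its initial parameters, and let $r'$ be the final value of $r$. After the kick, $V=2gr(1+O(\varepsilon))$. Each quiet slot then lowers $V$ by at least $(1-2\varepsilon)r$. Summing an arithmetic progression, we find that $X$ increases by at most $(1+O(\varepsilon))2g^2r/\theta$ during the cycle. Thus
$$\log(r'/r)\le(1+O(\varepsilon))\,2g^2/\theta^2\le\varepsilon.$$
Each quiet slot of the cycle therefore lowers $V$ by $(1+O(\varepsilon))r$, and the cycle has $2g(1+O(\varepsilon))$ slots. Since $g(\cdot)$ is nondecreasing, the duration of the cycle is at least
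$$(1-O(\varepsilon))\,\theta\int_r^{r'}\frac{ds}{s\,g(s)}.$$
By (3.7), the construction runs for a time of at least $(1-O(\varepsilon))\theta I(\theta)$ before it can stop.

Take $\theta=(1+C_0\varepsilon)T/I(T)$, with $C_0$ a large absolute constant. Then the construction cannot stop within the first $\lceil\theta T\rceil$ slots. By the count of slots per cycle, their total price is at most
$$(1+O(\varepsilon))\,\theta T/2+O(\theta),$$
where $O(\theta)$ covers an unfinished last cycle. The indicator that the first $k$ prescriptions are met, multiplied by the exponential of their total price, is a submartingale in $k$ starting at $1$. So all of them are met with probability at least $\exp(-(1+O(\varepsilon))\theta T/2)$. Including Step 3,
$$\log\mathbb P(\tau>T)\ge-(1+O(\varepsilon))\frac{\theta T}2-O(\theta\log\theta)=-(1+O(\varepsilon))\frac{T^2}{2I(T)}.$$
Let $\varepsilon\to0$. $\square$

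In the next theorem all jumps have the same size, and persistence forces a minimum number of them.

**Theorem 3.2.** *If $L$ is a Poisson process with unit jumps and rate $\lambda>0$, then*
$$\log\mathbb P(\tau>T)\sim-\tfrac14\,a^2T^2\log T.$$

**Proof:** Let $T_k$ be the jump times, and put $R_k=|Z(T_k)|$ and $R_0=v_0$. Between jumps, $Z$ rotates clockwise at unit speed. Before $\tau$, it lies in the first quadrant, and
$$R_k^2=R_{k-1}^2+2V(T_k-)+1.\tag{3.9}$$

*Upper bound.* By (3.9), $R_k\ge\sqrt k$. The $k$-th jump increases $\arg Z$ by an angle $\delta_k\in[0,\pi/2]$ with $\sin\delta_k=X(T_k)/(R_{k-1}R_k)\le k^{-1/2}$. On $\{\tau>T\}$ we have $\arg Z(T)>0$, so
$$T<\frac\pi2+\sum_{k\le L(T)}\arcsin k^{-1/2}\le2\sqrt{L(T)}+C.$$
Thus $L(T)\ge n:=\lceil(T-C)^2/4\rceil$. This has probability at most $(\lambda T)^n/n!=\exp(-(\frac14+o(1))T^2\log T)$.

*Lower bound.* Fix $0<\varepsilon<\min(v_0,1/10)$. Let $E_n$ be the event that each of the first $n$ jumps occurs before $\tau$, at a moment when $0<V(T_k-)<\varepsilon$. On $E_k$, equation (3.9) gives $R_k^2\le v_0^2+(1+2\varepsilon)k$.

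After $T_k$, and until the next jump, $V$ decreases at speed at most $R_k$ and would reach $0$ within time $\pi/2$. The window for the next jump therefore has length at least $\varepsilon/R_k$. Its conditional probability is at least $\lambda e^{-\lambda\pi/2}\varepsilon/R_k$. Hence
$$\log\mathbb P(E_n)\ge-\tfrac12n\log n-O(n).$$
On $E_n$ we also have $T_{k+1}-T_k\ge(1-\varepsilon)/R_k$ for $1\le k<n$. It follows that
$$\tau>T_n\ge(2-o(1))(1-\varepsilon)\sqrt{n/(1+2\varepsilon)}.$$
For $n=\lceil(1+5\varepsilon)T^2/4\rceil$ and large $T$, this exceeds $T$. Let $\varepsilon\to0$. $\square$

## 4 Examples

We now evaluate Theorem 3.1 for three kinds of tail. Condition (3.1) holds for every Lévy density $|z|^{-1-\alpha}h(|z|)$ with $h$ nonincreasing and $0<h(0+)<\infty$, because then $q(r)=\int_1^\infty u^{-1-\alpha}h(ru)\,du$.

**Example 4.1.** *Cosine Process with Symmetric Stable Noise*

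For constant $q$, we have $I(T)=\alpha^{-1}\log T$. Hence
$$\log\mathbb P(\tau>T)\sim-\frac{\alpha a^2T^2}{2\log T}.$$

The proof also shows how the process persists. Take $a=1$. For each $s\in(0,1)$, conditionally on $\tau>T$,
$$\frac{\log\log X(sT)}{\log T}\longrightarrow s\quad\text{in probability.}\tag{4.1}$$
To prove this, put $\theta=\alpha T/\log T$, $\ell=\exp(T^s)$ and $\sigma=\sigma(\ell)$, and fix $0<|\delta|<1$. Summing (3.5) separately below and above $\ell$, as in Step 2, gives
$$\mathbb Ee^{\theta\tau+\delta\theta\sigma}\le M_{(1+\delta)\theta}(0,\ell)\,M_\theta(\ell,\infty)\le\exp\Big(\frac{\theta T}2\big((1+\delta)^2s+1-s+o(1)\big)\Big).$$
By Markov's inequality,
$$\mathbb P\big(\tau>T,\ \delta(\sigma/T-s)\ge\delta^2\big)\le\exp\Big(-\frac{\theta T}2\big(1+\delta^2-o(1)\big)\Big).$$
This is negligible compared with $\mathbb P(\tau>T)=\exp(-(1+o(1))\theta T/2)$. Using both signs of $\delta$, we get $\sigma/T\to s$ conditionally. Since $X$ increases before $\tau$, (4.1) follows.

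**Example 4.2.** *Cosine Process with Power-Tailed Noise*

Assume (3.1) and $\log\bar\nu(r)\sim-\beta\log r$ as $r\to\infty$, where $\alpha\le\beta<\infty$. With $y=\log r$, the integrand of (3.2) is $1/(\log T+(\beta+o(1))y)$ for large $y$. The upper limit of integration is asymptotic to $T/\beta$. So $I(T)\sim\beta^{-1}\log T$, and
$$\log\mathbb P(\tau>T)\sim-\frac{\beta a^2T^2}{2\log T}.$$
This includes $\beta>2$, where the noise has finite variance.

**Example 4.3.** *Cosine Process with Light-Tailed Noise*

Assume (3.1) and
$$\int^\infty\frac{dr}{r\,|\log\bar\nu(r)|}<\infty.$$
This holds for exponential tempering, $h(z)=ce^{-bz}$ with $b>0$, and for truncation, $h=c\mathbf 1_{(0,b]}$. The range $r>r_*$ then contributes $O(1)$ to $I(T)$. By Lemma 3.1(iii),
$$\log\mathbb P(\tau>T)\sim-\frac{\alpha a^2T^2}{2\log\log T}.$$
Here the small jumps alone determine the constant. After a rescaling of the noise, the process has the same mean and covariance as the Brownian Cosine process, yet the logarithms of their persistence probabilities have different orders.

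## 5 Conclusions

We found the exact logarithmic asymptotics of the persistence probability of the Cosine process for the three noises with which it is simulated in [12], and for all symmetric noises without Gaussian part that satisfy (3.1). In each case the probability is $\exp(-T^{2+o(1)})$, in contrast with the exponential decay in Example 1.1. The leading term depends neither on the initial value $v_0>0$ nor on the scale or intensity of the noise. For tempered stable noise, it is determined by the single integral (3.2), which weighs the cost of jumps of every size.

Our theorems do not cover asymmetric stable noise, or noise with both a Gaussian part and jumps.
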